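# Rapid Recovery from State Jumps Using a Bank of Observers: Sharp Bounds on Order and Noise Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far a bank of observers can improve a transient that starts at an unknown time. The plant is linear, has $n$ states and $p<n$ outputs, satisfies the observer matching condition, and has no invariant zeros. Its state jumps at most $k$ times. A time-invariant bank of $(2k+1)(n-p)+2k$ first-order filters with a static Lipschitz combination rule is constructed. Without noise, its estimate is exact whenever the last jump is at least $T$ old, and its peak is bounded independently of $k$ and $T\le1$. No observer with continuously differentiable dynamics and a locally Lipschitz output map recovers exactly with fewer states. For jumps of the unmeasured states, exactly $2k+1$ conventional sliding mode observers are needed under memoryless combination. Finally, for a sufficiently large fixed peak bound and small $T$, the least noise gain of any causal estimator has order $(k/T)^{\nu-1}$, where $\nu$ is an observability index. A bank of at most 13 times the minimal order attains it.

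## I. Introduction

A model-based fault estimate is reliable only after the underlying state estimate has settled. In the conventional Sliding Mode Observer (SMO) [1], [2], the error of the unmeasured states obeys a linear equation. Making such an equation fast produces a large peak [3], which can be mistaken for a fault.

In [4], Shakarami, Esfandiari, Suratgar, and Talebi address this transient with at least $n+1$ SMOs that differ in their initial conditions and are combined by recursive least squares. That mechanism acts at start-up, since the members of the bank converge to one another. However, impacts, switching events, and impulsive faults restart the transient at unknown times. It is therefore natural to ask how large a bank must be to handle $k$ such events, and at what cost in noise sensitivity.

Several other routes to a fast transient are available. In [5], [6], exact estimates are obtained in a prescribed time using delay lines. Resets are used in [7], and non-Lipschitz corrections in [8]. The recent algebraic observer of [9] identifies the initial state, and so concerns start-up. In [10], peaking is removed by saturations based on a known bound on the state. In [11], a hybrid supervisor selects among observers to improve an output-based cost. To our knowledge, the dependence of the least order and the least noise gain on the number of jumps has not been determined.

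The present design draws on several known ideas. Linear filters followed by a nonlinear map form a Kazantzis–Kravaris/Luenberger observer [12]. Recovering impulses and piecewise polynomials from finitely many measurements is the subject of Prony's method and finite-rate-of-innovation sampling [13], [14]. The Shanks transformation [15] removes $k$ geometric transients from $2k+1$ numbers, which is the noise-free scalar case of our count. Comparing two $k$-sparse explanations is standard in secure estimation [16]. Medians of sliding-window predictors [17] handle edges when delay lines are allowed. Our combination rule adapts McShane's extension formula [18]. Unlike Prony's method, it does not identify the jumps, and its stability requires no separation between them.

For plants satisfying the matching condition and having no invariant zeros, the contributions are as follows.

I) A time-invariant bank of order $(2k+1)(n-p)+2k$ recovers exactly from $k$ jumps in any prescribed time $T\le1$, with a peak bound depending only on the plant.

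II) This order is minimal among all observers with $C^1$ dynamics and a locally Lipschitz output map, including time-varying and adaptive ones. At $k=0$, the formula is Luenberger's order $n-p$ [19].

III) For jumps of the unmeasured states, $2k+1$ conventional SMOs with a memoryless combination are necessary and sufficient, whatever the plant dimension.

IV) For a sufficiently large fixed peak bound and small $T$, the optimal noise gain over all causal estimators is $\Theta((k/T)^{\nu-1})$. It is attained with $O(k)$ states.

Section II states the problem. Section III presents the bank, the lower bounds, and the fault estimate. Section IV gives two examples, and Section V concludes.

## II. State Jumps and Observers

Consider the system
$$
\dot x=Ax+Bu+D\xi,\qquad x(\tau_j)=x(\tau_j^-)+a_j,\qquad y=Cx+\eta, \tag{1}
$$
where $x\in\mathbb R^n$, $y\in\mathbb R^p$, $C$ has full row rank, and $r=n-p\ge1$. The input $u$, the fault $\xi\in\mathbb R^q$, and the noise $\eta$ are measurable and locally bounded, with $\|\xi\|\le\bar\xi$ for some $\bar\xi>0$. The case $q=0$ is allowed. The times $\tau_j\ge0$ and the jumps $a_j$ are unknown. A jump is called *hidden* if $Ca_j=0$. Throughout, $k\ge1$.

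An *estimator* is a causal map from $(x_0,u,y)$ to $\hat x$, where $x_0=x(0^-)$. Supplying $x_0$ models an observer that has already converged. An unknown initial state is represented by a jump at time zero.

**Definition 1.** An estimator is *$(k,T)$-exact* if $\hat x(t)=x(t)$ whenever $\eta=0$, at most $k$ jumps have occurred, and none lies in $(t-T,t]$.

Performance is measured by the inequality
$$
\|\hat x(t)-x(t)\|\le K\!\!\sum_{t-T<\tau_j\le t}\!\!\|a_j\|+\kappa\!\!\sum_{\tau_j\le t-T}\!\!\|a_j\|+\Gamma\,\bar\eta(t), \tag{2}
$$
where $\bar\eta(t)=\sup_{[0,t]}\|\eta\|$. It is required for all $t\ge0$, all $x_0,u,\xi,\eta$, and at most $k$ jumps. Here $K$ is the *peak bound* and $\Gamma$ is the *noise gain*. The choice $\kappa=0$ implies exactness, while $\kappa=1/2$ asks only that the error be halved.

**Definition 2.** An *observer of order $M$* is an estimator of the form
$$
\dot w=f(t,w,y,u),\quad w(0)=\iota(x_0),\quad \hat x=\Phi(t,w,y,u),\quad w\in\mathbb R^M,
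$$
whose solutions exist for all $t\ge0$. It is *regular* in either of the following cases:

- $f$ and its Jacobian in $(w,y)$ are continuous, $\iota$ is $C^1$, and $\Phi$ is locally Lipschitz in $(w,y)$ for fixed $(t,u)$.
- $f$ is linear in $(w,y,u)$ with continuous coefficients, $\iota$ is linear, and $\Phi$ is arbitrary.

The order counts all states, including those of an adaptive law.

**Assumption 1.** $\operatorname{rank}(CD)=q$, and $(A,D,C)$ has no invariant zeros. That is, $\begin{bmatrix}sI-A&D\\ C&0\end{bmatrix}$ has rank $n+q$ for every complex $s$.

Let $\Omega$ be a left inverse of $CD$, and define
$$
\mathcal X=\ker\Omega C,\qquad F=(I-D\Omega C)A\big|_{\mathcal X}.
$$
Then $F$ maps $\mathcal X$ into itself. Every solution of $\dot x=Fx$ in $\mathcal X$ solves (1) with
$$
u=0,\qquad \xi=-\Omega CAx. \tag{3}
$$
On a bounded interval, this fault is admissible after scaling the solution down.

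The invariant zeros are exactly the unobservable eigenvalues of $(F,C|_{\mathcal X})$. Hence this pair is observable under Assumption 1. Its observability index is denoted by $\nu$. One has $2\le\nu\le r+1$, with $\nu=r+1$ if $p=q+1$.

Given the rank condition, the absence of zeros is necessary for exactness. Otherwise, an unobservable jump followed by the fault (3) leaves $y\equiv0$. Observability of $(A,C)$ does not suffice, contrary to [4, Lemma 4]: the double integrator with $C=[1\ \ 0]$ and $D=[1\ \ 1]^{\top}$ has a zero at $-1$.

Three classical facts will be needed.

**Lemma 1** ([20]).

(i) The Hermite interpolant of $H\in C^\infty[0,1]$ at possibly repeated nodes $\omega_1,\dots,\omega_M\in[0,1]$ has the form $\sum_{j=0}^{M-1}c_j\prod_{i=1}^{j}(\omega-\omega_i)$, with $|c_j|\le\max|H^{(j)}|/j!$.

(ii) A trigonometric polynomial $W$ of degree at most $M$ satisfies $\int_0^{2\pi}|W'|\le M\int_0^{2\pi}|W|$.

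(iii) A real polynomial $Q$ of degree at most $L$ satisfies $\max_{[-1,1]}|Q|\le4^L\max_{[-1/2,1/2]}|Q|$.

Let $S$ denote the shift matrix, with $Se_1=0$ and $Se_i=e_{i-1}$ for $i\ge2$. A vector $z=Jx\in\mathbb R^m$, $m\ge2$, is called a *chain* if $JD=0$, $JA=SJ+GC$, and $e_1^\top J=hC$ for some $G$ and $h$. Between jumps,
$$
\dot z=Sz+GCx+JBu,\qquad z_1=hCx. \tag{4}
$$

**Lemma 2.** Under Assumption 1, there is a family of chains of lengths $m_i\le\nu$, with $\sum_i(m_i-1)=r$, such that $x$ is a linear function of these chains and $Cx$. There is also a single chain of length $r+1$ that, together with $Cx$, determines $x$.

**Proof.** Put $x_a=(I-D\Omega C)x\in\mathcal X$. Then $x=x_a+D\Omega Cx$, $Cx_a=(I-CD\Omega)Cx$, and
$$
\dot x_a=Fx_a+(I-D\Omega C)(AD\Omega Cx+Bu).
$$
The space $\mathcal X$ has dimension $n-q$, and $C$ has rank $p-q$ on it. By the dual Brunovský form [21], coordinate changes and output injection turn $(F,C|_{\mathcal X})$ into a direct sum of $p-q$ pairs $(S,e_1^\top)$, the largest of size $\nu$. Blocks of size one are measured, and the others give the required family.

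Two chains $z,z'$ of lengths $m,m'$ can be replaced by
$$
(z_1,\dots,z_{m-1},\ z_m+z'_1,\ z'_2,\dots,z'_{m'}).
$$
Since $z_1'$ is a linear function of $Cx$, this is a chain of length $m+m'-1$, and no information is lost. Repeating the step gives a single chain of length $r+1$. $\square$

## III. The Main Results

The bank is constructed first. Its order and noise gain are then compared with those of other estimators, and finally it is used to reconstruct the fault.

### A. Structure of the Observer Bank

Fix a chain (4) and $0<T\le1$. Put $\sigma=6/T$ and
$$
\Lambda=-\sigma\operatorname{diag}(1,\dots,M),\quad g=[1\ \cdots\ 1]^\top,\quad
\Theta=[\Lambda^{m-1}g\ \cdots\ \Lambda g\ \ g],\quad b=-\Lambda^mg.
$$
Comparing columns gives $\Theta S=\Lambda\Theta+be_1^\top$. The bank consists of the $M$ first-order filters
$$
\dot w=\Lambda w+(bh+\Theta G)y+\Theta JBu,\qquad w(0)=\Theta Jx_0. \tag{5}
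$$
Between jumps, $w-\Theta z$ has derivative $\Lambda(w-\Theta z)+(bh+\Theta G)\eta$. Therefore
$$
w(t)=\Theta z(t)-\sum_{\tau_j\le t}e^{\Lambda(t-\tau_j)}\Theta Ja_j+w_\eta(t), \tag{6}
$$
where $w_\eta(t)=\int_0^te^{\Lambda s}(bh+\Theta G)\eta(t-s)\,ds$.

For $\ell\in\mathbb R^M$, let $\psi_\ell(s)=\sum_{i=1}^M\ell_ie^{-i\sigma s}$. Then
$$
\ell^\top e^{\Lambda s}\Theta e_i=\psi_\ell^{(m-i)}(s),\qquad \ell^\top e^{\Lambda s}b=-\psi_\ell^{(m)}(s). \tag{7}
$$
The bank state is measured in the norm
$$
\|w\|_*=\max\Big\{\ell^\top w:\ \int_0^\infty e^s|\psi_\ell^{(m)}(s)|\,ds\le1\Big\}.
$$
Repeated integration from infinity gives $\int_0^\infty|\psi_\ell^{(m-i)}|\le\int_0^\infty\frac{s^i}{i!}|\psi_\ell^{(m)}|$. Summing over $i=0,\dots,m$ and using (7) yields
$$
\|w_\eta(t)\|_*\le(\|h\|+\|G\|)\,\bar\eta(t). \tag{8}
$$

Two histories with $k$ jumps each differ by a history with $2k$ jumps. The next lemma shows that if their bank states are close, then their present states are close, apart from the direct effect of recent jumps.

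**Lemma 3.** Let $d,\alpha_1,\dots,\alpha_{2k}\in\mathbb R^m$ and $s_1,\dots,s_{2k}\ge0$, and put
$$
\delta=|d_1|+\Big\|\Theta d-\sum_je^{\Lambda s_j}\Theta\alpha_j\Big\|_*.
$$
Then
$$
|d_i|\le\sum_{s_j<T}|(e^{Ss_j}\alpha_j)_i|+\gamma\delta,\qquad i=2,\dots,m, \tag{9}
$$
in each of the following cases:

(a) $M=(2k+1)m-1$, with $\gamma=c(k,m)T^{1-m}$.

(b) $M=(2k+1)(m-1)$ and every $\alpha_j$ has first entry zero, with $\gamma=c(k,m)T^{1-m}$.

(c) $M=6(2k+1)m+1$, with $\gamma=c(m)(k/T)^{m-1}$.

**Proof.** *Cases (a) and (b).* At least one of the open intervals
$$
\Big(\frac{lT}{2k+1},\frac{(l+1)T}{2k+1}\Big),\qquad l=0,\dots,2k,
$$
contains no $s_j$. Fix such an $l$, and let $s_*<T$ be the left endpoint of the interval. Take a fixed smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $i\ge2$, set
$$
\psi^\circ(s)=\chi\Big(\frac{(2k+1)s}{T}-l\Big)\frac{s^{m-i}}{(m-i)!}.
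$$
In the variable $\omega=e^{-\sigma s}$, one has $\psi^\circ=T^{m-i}\omega H(\omega)$. The function $H$ vanishes for $\omega\le e^{-6}$, is smooth on $[0,1]$, and depends only on $k,m,i,l$.

Let $Q$ be the Hermite interpolant of $H$ at the following nodes. The node $1$ is taken $m-1$ times. Each node $e^{-\sigma s_j}$ is taken $m$ times in case (a) and $m-1$ times in case (b). Multiplicities of coinciding nodes are added.

There are $M$ nodes, so $T^{m-i}\omega Q(\omega)=\psi_\ell(s)$ for some $\ell$. By Lemma 1(i), $\|\ell\|\le cT^{m-i}$, where $c$ denotes constants depending only on $k$ and $m$. Consequently,
$$
|\psi_\ell^{(m-1)}(0)|\le cT^{1-i},\qquad \int_0^\infty e^s|\psi_\ell^{(m)}|\,ds\le\frac{cT^{-i}}{\sigma-1}\le cT^{1-i}. \tag{10}
$$
The interpolation conditions and (7) give
$$
\ell^\top\Big(\Theta d-\sum_je^{\Lambda s_j}\Theta\alpha_j\Big)=d_i+\psi_\ell^{(m-1)}(0)\,d_1-\sum_{s_j\le s_*}(e^{Ss_j}\alpha_j)_i .
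$$
In case (b), the unprescribed derivative $\psi_\ell^{(m-1)}(s_j)$ multiplies a zero entry of $\alpha_j$. This identity and (10) prove (9).

*Case (c).* Define
$$
v(s)=e^{-Ss}\Big(d-\sum_{s_j\le s}e^{Ss_j}\alpha_j\Big),\qquad Y(s)=v_1(s),\qquad s\ge0.
$$
The function $Y$ has at most $2k+1$ polynomial pieces, each of degree less than $m$. Inside a piece, $v_{i+1}=(-1)^iY^{(i)}$. It suffices to find $s_0<T$ such that
$$
\|v(s_0)\|\le c(m)(k/T)^{m-1}\delta, \tag{11}
$$
because multiplication by $e^{Ss_0}$, whose norm is at most $e$, then gives (9).

The derivative of $\ell^\top e^{\Lambda s}\Theta e^{-Ss}$ is $\psi_\ell^{(m)}(s)e_1^\top e^{-Ss}$. Integrating from $0$, and from each $s_j$, to infinity shows that
$$
\ell^\top\Big(\Theta d-\sum_je^{\Lambda s_j}\Theta\alpha_j\Big)=-\int_0^\infty\psi_\ell^{(m)}Y\,ds.
$$
Hence
$$
\Big|\int_0^\infty\varphi Y\,ds\Big|\le\delta\int_0^\infty e^s|\varphi|\,ds
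\quad\text{for all }\varphi\in\operatorname{span}\{e^{-\sigma s},\dots,e^{-M\sigma s}\}. \tag{12}
$$

A test function with the sign of $Y$ is now constructed. Let $\mathcal Z$ consist of $0$, the $s_j$, and, for each nonzero polynomial piece, those real parts of its complex roots that lie in that piece's interval. Then $|\mathcal Z|\le(2k+1)m$. Put $L=2(2k+1)m\ge12$, so that $M=3L+1$, and substitute
$$
e^{-\sigma s}=\cos^2(\theta/2),\qquad ds=\sigma^{-1}\tan(\theta/2)\,d\theta,\qquad 0\le\theta<\pi.
$$
On each component of $[0,\infty)\setminus\mathcal Z$, the function $Y$ has constant sign or vanishes. Placing a simple or double root at each point of $\mathcal Z$ therefore gives a nonzero polynomial $Q$ of degree at most $L$ such that $Q(\cos\theta)$ vanishes on $\mathcal Z$ and $Q(\cos\theta)Y\ge0$. Set
$$
\varphi=\sigma(1+\cos\theta)\sin^{2L}\!\theta\;Q(\cos\theta),\qquad W(\theta)=\sin^{2L+1}\!\theta\;Q(\cos\theta).
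$$
The function $\varphi$ is a polynomial in $e^{-\sigma s}$ of degree at most $M$ with no constant term, so it is admissible in (12). Also $\varphi\,ds=W\,d\theta$.

Normalize $Q$ so that $|W|\,d\theta$ is a probability measure on $[0,\pi]$. Since $W$ is an odd trigonometric polynomial of degree at most $M$, Lemma 1(ii) gives
$$
\max|W|\le\int_0^\pi|W'|\,d\theta\le M. \tag{13}
$$
Three sets of small probability are now excluded.

1. *The set where $\sin\theta\le1/8$.* By (13), $|Q|\le M(4/3)^{L+1/2}$ on $[-1/2,1/2]$. By Lemma 1(iii), $|Q|\le2M(16/3)^L$ on $[-1,1]$. Since $e^s\le1/\cos(\theta/2)\le2/\sin\theta$, one has $e^s|W|\le4M\,12^{-L}$ on this set. Its contribution to $\int e^s|W|\,d\theta$, and hence its probability, is less than $1/8$. Outside it, $\cos(\theta/2)>1/16$, so $s<(T/3)\ln16<T$.

2. *The set where $|Y|>12\delta$.* The preceding bounds give $\int e^s|W|\,d\theta\le e+1/8<3$. Since $WY\ge0$, inequality (12) yields $\int|Y||W|\,d\theta\le3\delta$. This set thus has probability at most $1/4$.

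3. *The set at distance less than $1/(4M)$ from a zero of $W$.* It splits into disjoint intervals $I$ of length at most $1/(4M)$, each with a zero as an endpoint. On each, $\int_I|W|\le\frac1{4M}\int_I|W'|$. By (13), its probability is at most $1/4$.

Choose $\theta_0$ outside all three sets, and let $s_0<T$ be the corresponding value of $s$. Within distance $1/(4M)$ of $\theta_0$, one has $\sin\theta>1/10$, and so $ds/d\theta>1/(20\sigma)$. Therefore
$$
\operatorname{dist}(s_0,\mathcal Z)\ge\Delta:=\frac{T}{480M}.
$$
If the piece containing $s_0$ is zero, then $v(s_0)=0$. Otherwise, each of its complex roots is at distance at least $\Delta$ from $s_0$. Indeed, the real part of such a root either belongs to $\mathcal Z$ or lies beyond an endpoint that does. Differentiating the factored polynomial gives
$$
|Y^{(i)}(s_0)|\le(m/\Delta)^i|Y(s_0)|\le12\,(m/\Delta)^i\delta,\qquad i<m.
$$
Since $M\le19km$, this proves (11). $\square$

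The combination rule can now be given. A *candidate* is a tuple $\zeta=(d,s_1,\alpha_1,\dots,s_k,\alpha_k)$ with $d,\alpha_j\in\mathbb R^m$ and $s_j\ge0$. In case (b), each $\alpha_j$ must have first entry zero. Define
$$
w_\zeta=\Theta d-\sum_{j=1}^ke^{\Lambda s_j}\Theta\alpha_j,\qquad \beta_i(\zeta)=\sum_{s_j<T}|(e^{Ss_j}\alpha_j)_i|.
$$
The chain estimate is $\hat z_1=hy$ and
$$
\hat z_i=\inf_\zeta\Big\{d_i+\beta_i(\zeta)+\gamma\big(|hy-d_1|+\|w-w_\zeta\|_*\big)\Big\},\qquad i\ge2. \tag{14}
$$

**Theorem 1.** Let Assumption 1 hold. There are constants $K$ and $c$ depending only on the plant, and constants $c_k$ depending also on $k$, with the following property. For every $k\ge1$ and $0<T\le1$, inequality (2) holds with $\kappa=0$ for a bank of stable, time-invariant, first-order linear filters with a static, globally Lipschitz combination rule, in each of these designs:

| Design | Jumps | Order | Noise gain $\Gamma$ |
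|---|---|---|---|
| (a) | arbitrary | $(2k+1)r+2k$ | $c_kT^{-r}$ |
| (b) | hidden | $(2k+1)r$ | $c_kT^{-r}$ |
| (c) | arbitrary | at most $13(2k+1)r$ | $c\,(k/T)^{\nu-1}$ |

**Proof.** Consider one chain. Applying Lemma 3 to the difference of two candidates gives
$$
|d_i-d_i'|\le\beta_i(\zeta)+\beta_i(\zeta')+\gamma\big(|d_1-d_1'|+\|w_\zeta-w_{\zeta'}\|_*\big). \tag{15}
$$
Fix $\zeta$ and put $\varepsilon=|hy-d_1|+\|w-w_\zeta\|_*$. Using $\zeta$ in (14) gives $\hat z_i\le d_i+\beta_i(\zeta)+\gamma\varepsilon$. By (15) and the triangle inequality, the term of (14) belonging to any $\zeta'$ is at least $d_i-\beta_i(\zeta)-\gamma\varepsilon$. Hence
$$
|\hat z_i-d_i|\le\beta_i(\zeta)+\gamma\varepsilon. \tag{16}
$$
In particular, (14) is finite everywhere. It is an infimum of functions with a common Lipschitz constant, so it is globally Lipschitz.

Now take the true candidate $d=z(t)$, $s_j=t-\tau_j$, $\alpha_j=Ja_j$, padded with zero jumps. By (6) and (8), $\varepsilon\le(2\|h\|+\|G\|)\bar\eta(t)$. Moreover,
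$$
\beta_i(\zeta)\le e\|J\|\sum_{t-T<\tau_j\le t}\|a_j\|.
$$
Form $\hat x$ by inserting $y$ and the chain estimates into the linear map of Lemma 2. Then (2) follows from (16).

For designs (a) and (b), use the single chain of length $m=r+1$. For design (c), use the family with $2\le m_i\le\nu$. Its total order is $\sum_i(6(2k+1)m_i+1)\le13(2k+1)r$. $\square$

If $w(0)$ is arbitrary, or more than $k$ jumps occur, the initial mismatch and all but the last $k$ jumps can be absorbed into $\varepsilon$ in (16). They then add terms that decay exponentially at rate $\sigma$.

### B. Performance Limits

The lower bound on the order rests on the fact that, to first order, a regular observer retains only $M$ linear functionals of its data.

**Lemma 4.** For every regular observer of order $M$, there are a matrix $P_0\in\mathbb R^{M\times n}$ and a continuous function $E:[0,\infty)\to\mathbb R^{M\times p}$ with the following property. Let $u=0$. Suppose that two pairs $(x_0,y)$ with piecewise continuous outputs have the same $y(t)$ and the same value of
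$$
P_0x_0+\int_0^tE(\tau)y(\tau)\,d\tau. \tag{17}
$$
When both pairs are multiplied by $\epsilon$, the two estimates at time $t$ differ by $o(\epsilon)$ as $\epsilon\to0$.

**Proof.** Let $f_w(t)$ and $f_y(t)$ be the Jacobians of $f$ along the solution with zero data. Let $\Psi$ solve $\dot\Psi=f_w\Psi$, $\Psi(0)=I$. Put $P_0=\iota'(0)$ and $E=\Psi^{-1}f_y$. By the variational equation, the derivative of $w(t)$ with respect to $\epsilon$ at zero is $\Psi(t)$ times (17). The two observer states therefore differ by $o(\epsilon)$, and a locally Lipschitz $\Phi$ preserves this estimate. In the linear case, the two states are equal. $\square$

**Theorem 2.** For any $T>0$, a regular $(k,T)$-exact observer for (1) has order
$$
M\ge(2k+1)r+2k.
$$
If exactness is required only for hidden jumps, then $M\ge(2k+1)r$.

**Proof.** Take $u=\xi=\eta=0$, and define
$$
P(t)=\Big(P_0+\int_0^tE(\tau)Ce^{A\tau}d\tau\Big)e^{-At},\qquad\text{so that}\qquad \dot P=EC-PA.
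$$
Between jumps, $\frac d{dt}(Px)=Ey$. Thus (17) equals $P(t)x(t)-\sum_{\tau_j\le t}P(\tau_j)a_j$.

We first show that, for $\tau_1,\dots,\tau_{2k}\in[0,t-T]$ and admissible jumps $a_j$,
$$
Cd=0,\quad P(t)d=\sum_{j=1}^{2k}P(\tau_j)a_j\quad\Longrightarrow\quad d=0. \tag{18}
$$
Consider two trajectories. The first has jumps $a_1,\dots,a_k$, with $x_0$ chosen so that $x(t)=d$. The second has jumps $-a_{k+1},\dots,-a_{2k}$, with $x_0$ chosen so that $x(t)=0$. Both have $y(t)=0$ and the same value of (17). Exactness and Lemma 4 give $\epsilon d=o(\epsilon)$, which proves (18).

Next, jump times are chosen inductively. Put $\tau_0=0$ and $\mathcal W_l=\sum_{j=1}^l\operatorname{range}P(\tau_j)$, with $\mathcal W_0=\{0\}$. Suppose that $\tau_1<\dots<\tau_l$ have been chosen, where $l\le2k$. For $t\ge\tau_l+T$, define
$$
\mathcal U(t)=\mathcal W_l+P(t)\ker C.
$$
By (18),
$$
\dim\mathcal U(t)=\dim\mathcal W_l+r. \tag{19}
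$$

If $l<2k$, then $\operatorname{range}P(t)\not\subset\mathcal U(t)$ for some $t\ge\tau_l+T$. To see this, suppose the contrary. Form a matrix $X(t)$ from a basis of $\mathcal W_l$ and the images under $P(t)$ of a basis of $\ker C$. It has full column rank by (19). For $d\in\ker C$,
$$
\dot P(t)d=-P(t)Ad\in\mathcal U(t).
$$
Hence $\dot X=XR$, with the continuous matrix $R=(X^\top X)^{-1}X^\top\dot X$. The column space $\mathcal U(t)$ is therefore constant. It follows that
$$
P(t+T)\ker C\subset\mathcal U(t)\subset\mathcal W_l+\operatorname{range}P(t).
$$
This contradicts (18) at time $t+T$, since $l+1\le2k$ and $r\ge1$.

Choose such a time as $\tau_{l+1}$. Then $\mathcal W_{l+1}$ strictly contains $\mathcal U(\tau_{l+1})$, so $\dim\mathcal W_{l+1}\ge\dim\mathcal W_l+r+1$. After $2k$ steps, (19) gives $M\ge2k(r+1)+r$.

For hidden jumps, (18) holds with $a_j\in\ker C$. The spaces $P(jT)\ker C$, $j=1,\dots,2k+1$, then have dimension $r$ and form a direct sum. Thus $M\ge(2k+1)r$. $\square$

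Designs (a) and (b) are therefore of minimal order. Moreover, no regular observer is exact for an unlimited number of jumps. The jump times in the proof are at least $T$ apart and $T$ may be enlarged, so a dwell-time assumption would not lower the bound.

The result also counts conventional SMOs. In coordinates $(x_I,Cx)$, where $x_I=J_Ix\in\mathbb R^r$ and $J_ID=0$, the observer of [1] used in [4] reads
$$
\begin{aligned}
\dot{\hat x}_I&=\mathcal A_{11}\hat x_I+\mathcal A_{12}y+\mathcal B_1u,\\
\dot{\hat y}&=\mathcal A_{21}\hat x_I+\mathcal A_{22}y+\mathcal B_2u+\mathcal A^s_{22}\tilde y-\rho\,\frac{P_2\tilde y}{\|P_2\tilde y\|}.
\end{aligned} \tag{20}
$$
Here $\mathcal A_{ij}$ and $\mathcal B_i$ are the plant blocks, $\tilde y=\hat y-y$, and $\rho>0$. The matrices $\mathcal A_{11}$ and $\mathcal A_{22}^s$ are Hurwitz, and $P_2$ is a Lyapunov matrix for $\mathcal A_{22}^s$. Solutions are understood in the sense of Filippov.

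**Corollary 1.** Let Assumption 1 hold and $0<T\le1$. Consider $N$ uncoupled observers (20), each with its own coordinates and gains, initialized from $x_0$. Let $\hat x(t)$ be any function of $t$, $y(t)$, and their present states. Such a bank can be made $(k,T)$-exact for hidden jumps if and only if $N\ge2k+1$. With $N=2k+1$, it can achieve the bounds of Theorem 1(b).

**Proof.** Let $u=\xi=\eta=0$. On a bounded interval, sufficiently small hidden jumps give $\|\mathcal A_{21}(\hat x_I-x_I)\|<\rho$ in every member. Then $\tilde y^\top P_2\tilde y$ cannot increase, so $\hat y\equiv y$. The bank thus acts as $Nr$ linear states followed by a memoryless map. The proof of Theorem 2 uses only arbitrarily small trajectories on bounded intervals, so $Nr\ge(2k+1)r$.

Conversely, split the filters of design (b) into $2k+1$ groups of $r$. For one group, let $\Theta_l$ be the corresponding rows of $\Theta$, and put $J_I=\Theta_lJ$. On $\ker C$, one has $z_1=0$, and $(z_2,\dots,z_{r+1})$ are coordinates. The last $r$ columns of $\Theta_l$ form a nonsingular Vandermonde matrix. Hence $(J_Ix,Cx)$ are coordinates, and $J_ID=0$. In these coordinates, the group's equation (5) is the first line of (20). $\square$

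For comparison, the weight update of [4] is proportional to the combined output error. A small hidden jump that arrives during sliding leaves this error at zero. The weights then stay frozen, and the error evolves under $\mathcal A_{11}$, as for a single SMO.

The next theorem does not require exactness, and its first part applies to every causal estimator.

**Theorem 3.** Under Assumption 1, there are $c_0,T_0>0$, depending only on the plant, such that the following holds. Let $T\le T_0$, and let an estimator satisfy (2) with $\kappa=1/2$ for at most $k$ arbitrary jumps.

(i) For $j=1,\dots,\nu-1$,
$$
KT^{\nu-j}+\Gamma\,(T/k)^j\ge c_0. \tag{21}
$$
In particular, $K\le c_0/(2T)$ implies $\Gamma\ge\frac{c_0}{2}(k/T)^{\nu-1}$.

(ii) If the estimator is a regular observer of order $M<k-n$, then $K\ge c_0T^{1-\nu}$.

**Proof.** All trajectories below start from $x_0=0$, stay in $\mathcal X$, and are driven by (3) on $[0,T]$. They are multiplied by a small $\epsilon$ to make the faults admissible, and (2) is then divided by $\epsilon$. The letter $c$ denotes constants depending only on the plant.

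Let $\mathcal N_j=\{x\in\mathcal X:CF^ix=0\text{ for }i<j\}$, and choose a unit vector $a\in\mathcal N_{\nu-1}$. A single jump $a$ at time zero produces $x(t)=e^{Ft}a$. Without noise, the estimate of this trajectory at time $T$ has error at most $1/2$.

Let $\Pi$ be the orthogonal projector in $\mathcal X$ with kernel $\mathcal N_j$. Since $F^ia\in\mathcal N_j$ for $i\le\nu-1-j$, one has $\Pi a=0$ and, on $[0,T]$,
$$
\|\Pi x\|\le cT^{\nu-j},\qquad \|\Pi\dot x\|\le cT^{\nu-j-1}.
$$
Consequently,
$$
\frac d{dt}\Pi x=F\Pi x+\alpha(t),\qquad \|\alpha(t)\|\le cT^{\nu-j-1}, \tag{22}
$$
with $\alpha$ continuous. For small $T_0$, also $\|x(T)-\Pi x(T)\|\ge7/8$.

(i) Put $t_l=lT/k$. Define a second trajectory $x'$ that is reset to $\Pi x(t_l)$ at $t_1,\dots,t_k$ and follows $\dot x'=Fx'$ in between. By (22), its $l$th jump is $\int_{t_{l-1}}^{t_l}e^{F(t_l-\tau)}\alpha(\tau)\,d\tau$. The jump norms thus sum to at most $cT^{\nu-j}$.

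At every $t_l$, including $t_0=0$, the difference $x-x'$ belongs to $\mathcal N_j$ and has norm at most $c$. Hence $\|C(x-x')\|\le c(T/k)^j$ on $[0,T]$. Give $x'$ the noise $\eta=C(x-x')$. The two measured outputs then coincide, and so do the estimates. By the triangle inequality,
$$
\tfrac78\le\tfrac12+cKT^{\nu-j}+c\,\Gamma(T/k)^j,
$$
which proves (21).

(ii) Take $j=1$, so that $C\Pi x=Cx$. With $E$ from Lemma 4, consider the continuous curve
$$
\Xi(\tau)=\Big(\int_\tau^TE(t)Ce^{F(t-\tau)}\alpha(\tau)\,dt,\ \ e^{F(T-\tau)}\alpha(\tau)\Big)\in\mathbb R^{M+n}.
$$
By (22),
$$
\int_0^T\Xi(\tau)\,d\tau=\Big(\int_0^TE(t)Cx(t)\,dt,\ \ \Pi x(T)\Big).
$$
By Carathéodory's convex hull theorem, this integral equals $T\sum_l\lambda_l\Xi(\tau_l)$, with convex weights $\lambda_l$ and at most $M+n+1\le k$ points $\tau_l\in[0,T]$.

Let $x'$ have the jumps $T\lambda_l\alpha(\tau_l)$ at these points. Their norms sum to at most $cT^{\nu-1}$, and $x'(T)=\Pi x(T)$. The trajectories $x$ and $x'$ have the same $y(T)$ and the same value of (17). Applying Lemma 4 and letting $\epsilon\to0$ gives
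$$
\tfrac78\le\tfrac12+c(K+1)T^{\nu-1}.
$$
The claim follows after decreasing $T_0$ and $c_0$. $\square$

Fix any peak bound at least as large as that of Theorem 1. Theorems 1(c) and 3(i) then show that the optimal noise gain is $\Theta((k/T)^{\nu-1})$, uniformly in $k$, for all sufficiently small $T$. By Theorem 3(ii), a regular observer needs at least $k-n$ states even to halve the error rapidly with a bounded peak.

The nonlinearity of (14) is also necessary. By superposition, a linear estimator that satisfies (2) for one jump satisfies it for every $k$. Taking $j=1$ and $k\to\infty$ in (21) gives $K\ge c_0T^{1-\nu}$. This peaking bound, of the type in [3], holds even if the linear estimator is time-varying or uses delays.

### C. Fault Reconstruction

The fault is recovered by the equivalent injection method of [2]. Append the $q$ states
$$
\dot{\hat y}_f=\Omega C(A\hat x+Bu)+v_f,\qquad v_f=-\rho\,\frac{\hat y_f-\Omega y}{\|\hat y_f-\Omega y\|},\qquad \hat y_f(0)=\Omega Cx_0,
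$$
and let $\hat\xi$ be the equivalent value of $v_f$ during sliding.

**Corollary 2.** Use any design of Theorem 1 with $\eta=0$ and at most $k$ jumps of the corresponding type, where $\sum_j\|a_j\|\le\bar a$. Choose
$$
\rho\ge\bar\xi+K\|\Omega CA\|\bar a+\gamma_0,\qquad\gamma_0>0.
$$
Then $\hat\xi=\xi$ almost everywhere once a time $\max\{T,\|\Omega C\|\bar a/\gamma_0\}$ has passed since the last jump. If the jumps are hidden, sliding is never lost and, for almost every $t$,
$$
\|\hat\xi(t)-\xi(t)\|\le K\|\Omega CA\|\sum_{t-T<\tau_j\le t}\|a_j\|.
$$

**Proof.** The error $e_f=\hat y_f-\Omega y$ starts at zero and jumps by $-\Omega Ca_j$. Between jumps,
$$
\dot e_f=\Omega CA(\hat x-x)-\xi+v_f.
$$
By Theorem 1, $\|\hat x-x\|\le K\bar a$. Thus $\frac d{dt}\|e_f\|\le-\gamma_0$ whenever $e_f\ne0$. This gives the stated reaching time, and it gives $e_f\equiv0$ for hidden jumps. During sliding, $\hat\xi=\xi-\Omega CA(\hat x-x)$, and (2) completes the proof. $\square$

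In particular, the switching gain $\rho$ can be chosen independently of $T$.

## IV. Worked Examples

Consider first a mass with measured position $x_1$ and velocity $x_2$. The velocity jumps once, by $a$, at an unknown time $\tau$. Run three reduced-order Luenberger observers with poles $-i(\ln2)/T$, $i=1,2,3$. After the jump, their velocity estimates are
$$
v_i=x_2-a\omega^i,\qquad \omega=2^{-(t-\tau)/T}.
$$
In this case, (14) can be replaced by a closed formula. With $\Delta_1=v_2-v_1$ and $\Delta_2=v_3-v_2$, take
$$
\hat x_2=v_3+\frac{\Delta_2|\Delta_2|}{\max\{|\Delta_1|-|\Delta_2|,\ |\Delta_2|\}},
$$
where the fraction is zero at the origin. This is a clipped form of Aitken's extrapolation, the first Shanks transformation [15]. The fraction is positively homogeneous of degree one and locally Lipschitz away from the origin, so it is globally Lipschitz. Substitution gives
$$
\hat x_2-x_2=-a\,\omega^2\max\{2\omega-1,0\}.
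$$
The error magnitude decreases monotonically from $|a|$ and vanishes for $t\ge\tau+T$. By Theorem 2, no regular observer with two states recovers exactly.

Next, consider the Matsumoto–Chua–Kobayashi circuit of [4], with its nonlinearity treated as the unknown input:
$$
\dot x_1=-x_2-\xi,\quad \dot x_2=x_1+0.7x_2,\quad \dot x_3=-10x_4+10\xi,\quad \dot x_4=1.5x_3,
$$
and $y=(x_1,\ x_2+x_4)$. With $\Omega=[-1\ \ 0]$, one has $\mathcal X=\{x_1=0\}$, and (3) gives $\xi=-x_2$. On $\mathcal X$,
$$
\dot y_2=0.7x_2+1.5x_3,\qquad \ddot y_2=0.49x_2-15y_2.
$$
Thus Assumption 1 holds with $r=2$ and $\nu=3$. The least order of a regular $(k,T)$-exact observer is $6k+2$, or $4k+2$ for hidden jumps. For arbitrary jumps and a sufficiently large fixed peak bound, the optimal noise gain is $\Theta(k^2/T^2)$ as $T\to0$.

## V. Conclusions

Recovery from $k$ state jumps at unknown times was studied for linear plants satisfying the matching condition and having no invariant zeros. The least order of a regular exact observer was found to be $(2k+1)(n-p)+2k$, and this order was attained with a peak bound independent of the recovery time. For hidden jumps, the corresponding count is $2k+1$ conventional SMOs under memoryless combination. For a sufficiently large fixed peak bound and small $T$, the optimal noise gain over all causal estimators is $\Theta((k/T)^{\nu-1})$.

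The order bound does not cover general observers with delays, resets, or nonsmooth dynamics, although the noise bound does. The rule (14) is a convex problem for fixed jump times, but no efficient method for the minimization over those times is claimed. Whether the minimal order and the optimal noise gain can be attained by the same bank remains open.

## References

[1] C. Edwards and S. K. Spurgeon, "On the development of discontinuous observers," *Int. J. Control*, vol. 59, 1994.

[2] C. Edwards, S. K. Spurgeon, and R. J. Patton, "Sliding mode observers for fault detection and isolation," *Automatica*, vol. 36, 2000.

[3] R. N. Izmailov, "The 'peak' effect in the Luenberger observer for systems with multidimensional inputs and outputs," *Autom. Remote Control*, vol. 51, no. 8, pp. 1029–1033, 1990.

[4] M. Shakarami, K. Esfandiari, A. A. Suratgar, and H. A. Talebi, "A rapid fault reconstruction strategy using a bank of sliding mode observers," arXiv preprint, April 2019.

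[5] R. Engel and G. Kreisselmeier, "A continuous-time observer which converges in finite time," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[6] Y. Lv, Z. Li, and Z. Duan, "Minimal-order appointed-time unknown input observers: Design and applications," arXiv:2210.02700, 2022.

[7] Y. Li and R. G. Sanfelice, "A finite-time convergent observer with robustness to piecewise-constant measurement noise," *Automatica*, vol. 57, 2015.

[8] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.

[9] R. Ortega, A. Bobtsov, A. Pyrkin, and O. Zarina, "An algebraic observer for state-affine systems," arXiv:2609.24339, 2026.

[10] D. Astolfi, L. Marconi, L. Praly, and A. R. Teel, "Low-power peaking-free high-gain observers," *Automatica*, vol. 98, 2018.

[11] E. Petri, R. Postoyan, D. Astolfi, D. Nešić, and V. Andrieu, "Hybrid multi-observer for improving estimation performance," arXiv:2303.06936, 2023.

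[12] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer," *SIAM J. Control Optim.*, vol. 45, 2006.

[13] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[14] C. S. Seelamantula and M. Unser, "A generalized sampling method for finite-rate-of-innovation-signal reconstruction," *IEEE Signal Process. Lett.*, vol. 15, 2008.

[15] D. Shanks, "Non-linear transformations of divergent and slowly convergent sequences," *J. Math. and Phys.*, vol. 34, 1955.

[16] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[17] P. Heinonen and Y. Neuvo, "FIR-median hybrid filters with predictive FIR substructures," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 36, 1988.

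[18] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[19] D. G. Luenberger, "An introduction to observers," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[20] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[21] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.
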